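# Model Explanations Can Be Published Privately in Polynomial Time Exactly When Their Weights Are Analytic

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation of a black-box model is a weighted regression on a sensitive dataset. To serve unlimited explanations on a fixed privacy budget, one can publish a differentially private summary and answer every query from it. We determine when this can be done in polynomial time with polynomially small error. Under an exponential hardness assumption for learning parity with noise, it is possible *if and only if the weight function is real-analytic*, with a uniformity condition at the origin. In particular, no nontrivial weight of bounded support works, however smooth it is. For weights that are not smooth, including the one proposed by Patel, Shokri and Zick, hardness already follows from the standard learning with errors assumption. It then holds even on average over a query distribution known in advance. The lower bounds allow summaries of any format.

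## 1 Introduction

A person affected by an automated decision may ask which features led to it. A common answer is a linear model fitted to the decisions made about similar people, with a *weight function* specifying who counts as similar. Those people's records form the *explanation dataset*, and each answer reveals something about them.

Patel, Shokri and Zick [PSZ20] gave differentially private algorithms for this task. Their central concern is that privacy loss accumulates over queries. They slow this down by reusing earlier answers. When the budget runs out, they enter a *non-interactive phase*, in which all further explanations are computed from information already released. This phase makes the service unlimited, but it has no accuracy guarantee.

Can any efficient non-interactive phase be accurate? For Lipschitz weights there is no statistical obstacle, since general query release mechanisms succeed in exponential time. We show that the computational answer is decided by the weight function.

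### 1.1 Our Contributions

**A complete classification.** Call a weight *publishable* if a private summary of $m$ records can be built and queried in polynomial time with excess loss $m^{-\Omega(1)}$. Under an exponential form of learning parity with noise (LPN), a bounded non-increasing weight is publishable exactly when it is uniformly analytic (Theorem 2.3). Gaussian, Laplace, Cauchy and logistic weights are publishable. Hard cutoffs, the tricube weight and infinitely differentiable bump functions are not. The algorithmic direction is unconditional.

The converse rests on one observation. Planting a parity check on $t$ bits changes a kernel sum by a multiple of the $t$-th *finite difference* of the kernel. We show that an efficient private summary cannot notice such a check. An accurate summary therefore forces the finite differences to decay geometrically, and this implies analyticity.

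**An exponential price for a corner.** The weight recommended in [PSZ20] has one point of non-differentiability. With unlimited computation, its explanations can be published with error polynomially small in $m$. Under subexponential learning with errors (LWE), polynomial time cannot guarantee better than $1/\mathrm{polylog}(m)$, and $O(1/\log m)$ is attainable (Theorems 5.2 and 3.2).

**Past queries do not help.** The non-interactive phase of [PSZ20] is fitted to earlier queries, so one might hope that it works for new queries from the same distribution. Under standard LWE, no efficient method has such a guarantee for any non-smooth weight, even if it is given the query distribution (Theorem 5.3).

The exact threshold uses a stronger assumption than the last two results. None of our lower bounds covers mechanisms that keep consulting the raw data at query time.

### 1.2 Related Work

Inefficient mechanisms can answer exponentially many linear or convex minimization queries [BLR13, Ull15]. Efficient private summaries are known for particular kernels [WNM23, BLM+24, GW26]. Our algorithm follows that work in perturbing random Fourier features [RR07], and follows [BLM+24] in expanding a kernel into exponentials. Polynomial approximation was used for private release in [TUV12]. A contrast between analytic and Lipschitz functions appears in non-private learning of halfspaces [SSS11].

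Hardness for natural queries is known when the output must be a synthetic dataset or a coreset [UV11, GGK+26]. For arbitrary outputs, the results we know come from traitor tracing and use queries that evaluate decryption circuits [DNR+09, Ull13, KMUZ16, KMUW18].

Our lower bounds borrow four ideas:

- Security for very few ciphertexts, combined with a second-moment argument, suffices for tracing [KMUZ16, KMUW18].
- The derivative identity in Appendix D is the fingerprinting lemma [BUV14, DSS+15].
- A sparse check can be planted invisibly in a random code [YZ16, CG24].
- Attribute-based encryption can make the query distribution public [GKW18, Zha25].

## 2 Problem Statement

| Notation | Description |
|---|---|
| $\mathcal X$, $m$, $n$ | explanation dataset, its size and its dimension |
| $R$ | bound on the norm of data and query points |
| $f$ | black-box model, with values in $[-1,1]$ |
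| $\alpha$, $g$ | weight function, and $g(u)=\alpha(\sqrt u)$ |
| $\mathcal L$, $\mathcal E$ | local loss and excess loss |
| $M$, $N$, $q$ | number, length and modulus of records in the lower bounds |
| $w$, $t$ | parity check and its Hamming weight |
| $\kappa$, $\chi$ | dimension and noise of the LPN or LWE problem |

### 2.1 Model Explanations

A *weight* is a non-increasing function $\alpha:[0,\infty)\to[0,1]$. As in [PSZ20], an explanation at a point $z$ is a vector $\phi$ with $\|\phi\|\le1$, and its loss is

$$\mathcal L(\phi,z)=\frac1m\sum_{x\in\mathcal X}\alpha(\|x-z\|)\big(\phi^\top(x-z)-f(x)\big)^2 .$$

Norms are Euclidean, $\mathcal X$ is a multiset, and all data and query points have norm at most $R$. The *stable weight* of [PSZ20] is $\min\{1,\,c/(2r(1+r))\}$.

### 2.2 Evaluation Metrics

An *explainer* is a pair of randomized Boolean circuits. The first reads the labelled dataset and publishes a string. The second reads that string and a point $z$, and returns an explanation. Coordinates are supplied to $m$ binary places, and the *size* of the explainer is its total number of gates. Working with circuits avoids computability assumptions on $\alpha$.

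The explainer is *private* if its first circuit is $(1,m^{-2})$-differentially private (DP) under replacement of one record. Its *error* is the supremum, over $f$, $\mathcal X$ and $z$, of

$$\mathcal E=\mathbb E[\mathcal L(\phi,z)]-\min_{\|\phi'\|\le1}\mathcal L(\phi',z).$$

**Definition 2.1.** A weight is *publishable* if for every $R$ there is a $C$ such that, for all large $m$ and all $n\le m^{1/C}$, some private explainer has size at most $m^C$ and error at most $m^{-1/C}$.

The size bound is the essential constraint. For any Lipschitz weight, applying [BLR13] to $1/m$-nets of the records and of the pairs $(z,\phi)$ gives error $O((n^2\log^2m/m)^{1/3})$, inefficiently.

**Definition 2.2.** A weight is *uniformly analytic* if for every $D$ there is a $c\in(0,1)$ such that, for all $r\in(0,D]$, $\alpha$ extends holomorphically to the disc $|\zeta-r|<cr$ with modulus at most $1/(cr)$.

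Every weight that is real-analytic on $[0,\infty)$ qualifies, as does $e^{-r^p}$ for every $p>0$. Conversely, a uniformly analytic weight is real-analytic on $(0,\infty)$.

### 2.3 Hardness Assumptions

Let $q$ be prime and let $\chi$ be a distribution on $\mathbb Z_q$. Draw $G\in\mathbb Z_q^{N\times\kappa}$ and $\sigma\in\mathbb Z_q^\kappa$ uniformly, and draw $e\sim\chi^N$. We call $\mathsf{LWE}(\kappa,N,q,\chi)$ *$T$-hard* if no circuit of size $T$ distinguishes $(G,G\sigma+e)$ from uniform with advantage $1/T$. Each assumption below is made for all large $\kappa$.

**LWE.** The problem is $T$-hard for every polynomial $T$, whenever $N$ and $q$ are polynomially bounded and $\chi$ is a rounded Gaussian wide enough for Regev's reduction [Reg09]. Standard deviation $\sqrt\kappa$ is enough. *Subexponential LWE* asserts $2^{\kappa^c}$-hardness for some $c\in(0,1)$.

**Exponential LPN.** Let $q=2$ and $\chi=\mathrm{Bernoulli}(1/4)$. For each fixed integer $L\ge2$, the problem with $N=L\kappa$ is $2^{c(L)\kappa}$-hard, where $c(L)\log L\to\infty$ as $L\to\infty$.

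The latter concerns random linear codes of constant rate. The best attack we know [Lyu05] has exponent of order $1/\log\log L$, well above what is assumed.

**Theorem 2.3 (Classification of Weights).** *Every uniformly analytic weight is publishable. Under exponential LPN, no other weight is.*

*Proof.* Combine Theorems 3.2 and 5.1. ∎

## 3 An Efficient DP Mechanism for Analytic Weights

### 3.1 Approximating the Weight Function

We approximate $\alpha$ by a finite sum $\tilde\alpha(r)=\sum_jc_je^{-\lambda_jr}$ with $\lambda_j\ge0$, and write $\Lambda=\sum_j|c_j|$. Points very close to $z$ barely influence the explanation, so it suffices to have

$$r\,|\alpha(r)-\tilde\alpha(r)|\le\beta\qquad\text{for }0\le r\le 2R.\tag{1}$$

**Lemma 3.1 (Sums of Exponentials).** *Let $\alpha$ be uniformly analytic and fix $R$. There is a $C$ such that, for every $\beta\in(0,1/2)$, condition (1) can be met with $\Lambda$, $\max_j\lambda_j$ and the number of terms all at most $\beta^{-C}$.*

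*Proof.* See Appendix A.

### 3.2 Privacy and Utility Guarantees

Write $\bar x=(x,1,f(x))\in\mathbb R^{n+2}$. A standard Cauchy vector is one with characteristic function $e^{-\|v\|}$.

> **Algorithm 1: Publishing all explanations**
>
> *Publish.* Let $F=\lceil m\epsilon/n^2\rceil$. Independently for $l=1,\dots,F$:
>
> 1. Draw $j$ with probability $|c_j|/\Lambda$. Set $\gamma_l=\Lambda\,\mathrm{sign}(c_j)$, and let $\omega_l$ be $\lambda_j$ times a standard Cauchy vector.
> 2. Compute $U_l=\frac1m\sum_{x\in\mathcal X}e^{i\langle\omega_l,x\rangle}\bar x\bar x^\top$.
> 3. Add independent Laplace noise of scale $3F(n+2)(R^2+2)/(m\epsilon)$ to the real and imaginary parts of every entry of $U_l$. Publish $(\gamma_l,\omega_l,U_l)$.
>
> *Explain $z$.* Form $\hat V=\frac1F\sum_l\gamma_l\,\mathrm{Re}\big(e^{-i\langle\omega_l,z\rangle}U_l\big)$. Return a $\phi$ in the unit ball minimizing $a_\phi^\top\hat Va_\phi$, where $a_\phi=(\phi,-\phi^\top z,-1)$.

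**Theorem 3.2 (Privacy and Utility).** *Suppose that (1) holds and $m\epsilon\ge n^2$. Algorithm 1 is $\epsilon$-DP and has error $O_R(\beta+\Lambda n/\sqrt{m\epsilon})$. Consequently:*

1. *Every uniformly analytic weight is publishable.*
2. *Every Lipschitz weight has a private explainer of polynomial size with error $O(1/\log m)$, for $n\le m^{1/4}$.*

*Proof.* See Appendix B.

## 4 Limits of Efficient Private Summaries

From now on, fix $r_1>0$ with $\alpha(r_1)>0$. If there is none, $\alpha$ is trivially uniformly analytic. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and $\langle w,y\rangle$ denotes the inner product over the integers.

### 4.1 From Explanations to Kernel Sums

An explanation is only an approximate minimizer. On a suitable dataset, however, its first coordinate reveals a kernel sum. The construction uses the single model $f(x)=\mathrm{sign}(x_1x_2)$, so knowing the model does not help the explainer.

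**Lemma 4.1 (Reading a Kernel Sum).** *Let $0<h\le\min\{1,r_1\}/2$, $4h^2\le u\le R^2$, $a\ge0$ and $J=\lceil1/(h\alpha(r_1))\rceil$. Suppose a private explainer for $m=(4J+2)M$ and $n=N+4$ has error $\eta$. Then there are a $(2,M^{-2})$-DP circuit $\mathsf P$ and a $[0,1]$-valued circuit $\mathsf E$ such that*

$$\mathbb E\Big|\mathsf E(\mathsf P(Y),w)-\frac1M\sum_{i=1}^Mg\big(u+a\langle w,y_i\rangle\big)\Big|\le10J\sqrt\eta$$

*for every $Y=(y_1,\dots,y_M)\in(\mathbb Z_q^N)^M$ and every $w\in\mathbb Z_q^N$ satisfying*

$$a\,q\sqrt N\,\|w\|\le2h^2.\tag{2}$$

*The size increases by $\mathrm{poly}(m,N,q)$. The dataset used depends only on $Y$, and the query only on $w$. The bound also holds with both errors averaged over a distribution of instances.*

*Proof.* See Appendix C.

### 4.2 Private Summaries Cannot Notice a Planted Check

Let $w\in\{0,1\}^N$ be a uniformly random vector of weight $t$. Let $\nu_0$ be uniform on $\mathbb Z_q^N$. To sample from $\nu_1^w$, draw $e_1,\dots,e_t\sim\chi$ and then draw $y$ uniformly subject to $\langle w,y\rangle\equiv\sum_je_j\pmod q$. Define

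$$\Phi(p)=\mathbb E\big[\mathsf E(\mathsf P(Y),w)\big],\qquad y_1,\dots,y_M\ \text{i.i.d. from }(1-p)\nu_0+p\,\nu_1^w .$$

The evaluator is given $w$, so with the raw records it could test whether the check holds. An efficient private summary does not allow this.

**Theorem 4.2 (Planted Checks).** *Let $1\le s\le t/2$, $t\le\kappa$, $N\ge t\,q^{8\kappa/t}$, $M\ge2$ and $0<\theta<1$. Let $\mathsf P$ be $(2,M^{-2})$-DP and let $\mathsf E$ be $[0,1]$-valued, with total size $T_0$. Suppose $\mathsf{LWE}(\kappa,N,q,\chi)$ is $T$-hard, where $T\ge(T_0+MNq)^{c_0}$ for an absolute constant $c_0$. Then*

$$|\Phi(1)-\Phi(0)|\le\frac2M+\frac{4\rho\ln M}{(1-\theta)^t},$$

*where*

$$\rho=e^2M\Big(\frac{s}{\theta N}\Big)^{s/2}+\frac{2^s}{M}+\frac{M}{\theta^s}\Big(\frac2{q^\kappa}+\frac MT\Big).$$

*Proof.* See Appendix D.

The proof replaces the records by noisy words of a random code, each with its own erased coordinates. The code has a huge number of sparse checks, but an efficient algorithm that sees only one of them cannot detect the replacement. If the output depended on $p$, averaging it over all the checks would expose individual erasure patterns.

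## 5 Lower Bounds for Model Explanation

### 5.1 Analyticity Is Necessary

Take $q=2$ and $\chi=\mathrm{Bernoulli}(1/4)$. The density of $\nu_1^w$ with respect to $\nu_0$ is $1+2^{-t}(-1)^{\langle w,y\rangle}$. Hence

$$\Big|\mathbb E_{\nu_1^w}\,g(u+a\langle w,y\rangle)-\mathbb E_{\nu_0}\,g(u+a\langle w,y\rangle)\Big|=4^{-t}\,|\Delta_a^tg(u)|,\tag{3}$$

where $\Delta_a^tg(u)=\sum_{l=0}^t(-1)^{t-l}\binom tlg(u+la)$. Lemma 4.1 and Theorem 4.2 bound the left side. With $t$ and $N$ both proportional to $\log m$, this controls differences of every large order on an interval whose length does not depend on $t$.

**Theorem 5.1 (Necessity).** *Under exponential LPN, every publishable weight is uniformly analytic.*

*Proof.* See Appendix E.

### 5.2 The Stable Weight and Other Non-Smooth Weights

In this subsection, $\alpha$ is any weight that is not infinitely differentiable on $(0,\infty)$.

**Theorem 5.2 (Polylogarithmic Error).** *Assume subexponential LWE. There are constants $R$ and $k$ such that, for infinitely many $m$ and some $n\le(\log m)^k$, every private explainer of size $m^{\log m}$ has error at least $(\log m)^{-k}$.*

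Next, suppose that queries come from a known distribution. An instance is now a random pair $(\mathcal X,\mathcal Z)$, where $\mathcal Z$ is a polynomial-size circuit that samples queries. Both circuits of the explainer receive $\mathcal Z$, and privacy must hold for each fixed $\mathcal Z$. The error is averaged over the instance and over $z\sim\mathcal Z$.

This model covers any efficient private protocol that first answers polynomially many queries from $\mathcal Z$ and then continues from its released history, since the publishing circuit can simulate the first phase.

**Theorem 5.3 (Known Query Distribution).** *Assume LWE. There is an $R$ with the following property. For every $C$ and infinitely many $m$, there is a random instance in dimension $n\le m^{1/C}$ on which every private explainer of size $m^C$ has average error greater than $m^{-1/C}$.*

*Proofs.* See Appendix F.

## 6 Broader Impact

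Choosing a weight function may look like a minor modelling decision, but it determines whether explanations can be published efficiently. It also limits how local they can be. A nontrivial analytic weight never reaches zero, so distant records must keep some influence.

There is a simple remedy for the stable weight. The function $c/(c+2r(1+r))$ is within a factor of two of it, satisfies the sensitivity condition of [PSZ20], and is analytic.

These statements are asymptotic. The exponent achieved by Algorithm 1 depends on the weight and on $R$, and the hard datasets are artificial. Our guarantees concern the explanation dataset. The model's training data needs separate protection.

## 7 Conclusions

Under exponential LPN, analyticity is the exact condition for a fixed privacy budget to buy an efficient and accurate summary of all local explanations. Under LWE, a non-smooth weight rules out such a summary even when the query distribution is known. It remains open whether the exact threshold follows from LWE, and what efficient mechanisms can achieve when they retain access to the data.

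## References

- [AFV11] S. Agrawal, D. Freeman, V. Vaikuntanathan. Functional encryption for inner product predicates from learning with errors. ASIACRYPT 2011.
- [BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024.
- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM 2013.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CG24] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.
- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [GGK+26] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488.
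- [GKW18] R. Goyal, V. Koppula, B. Waters. Collusion resistant traitor tracing from learning with errors. STOC 2018.
- [GW26] B. Gorodissky, T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174.
- [KMUW18] L. Kowalczyk, T. Malkin, J. Ullman, D. Wichs. Hardness of non-interactive differential privacy from one-way functions. CRYPTO 2018.
- [KMUZ16] L. Kowalczyk, T. Malkin, J. Ullman, M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC 2016.
- [Lyu05] V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. RANDOM 2005.
- [PSZ20] N. Patel, R. Shokri, Y. Zick. Model explanations with differential privacy. arXiv:2006.09129.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM 2009.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
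- [Sen87] B. Sendov. On the theorem and constants of H. Whitney. Constructive Approximation 1987.
- [SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Computing 2011.
- [Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM 2013.
- [TUV12] J. Thaler, J. Ullman, S. Vadhan. Faster algorithms for privately releasing marginals. ICALP 2012.
- [Ull13] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.
- [Ull15] J. Ullman. Private multiplicative weights beyond linear queries. PODS 2015.
- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
- [WNM23] T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML 2023.
- [Ye92] Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. Mathematical Programming 1992.
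- [YZ16] Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO 2016.
- [Zha25] M. Zhandry. Optimal traitor tracing from pairings. EUROCRYPT 2025.

## A Proof of Lemma 3.1

For a compact interval $I$, let $E_d(g;I)$ be the uniform distance on $I$ from $g$ to the polynomials of degree at most $d$. For $\varrho>1$, let $\mathcal B_\varrho(I)$ be the open ellipse with foci at the ends of $I$ whose semi-axes sum to $\varrho|I|/2$. We use two theorems of Bernstein [Tre13, Chapter 8].

- **(B1)** If $g$ is holomorphic and bounded by $H$ on $\mathcal B_\varrho(I)$, then $E_d(g;I)\le2H\varrho^{-d}/(\varrho-1)$.
- **(B2)** A polynomial of degree $d$ bounded by $1$ on $I$ is bounded by $\varrho^d$ on $\mathcal B_\varrho(I)$.

By (B2) and Cauchy's estimates, the absolute values of the coefficients of such a polynomial sum to at most $C_I^{d+1}$, for a constant $C_I$.

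By rescaling, assume $2R=1$. It suffices to achieve $4\beta$ in (1). Let $k_0=\lceil\log_2(3/\beta)\rceil$.

**Approximation at one scale.** For $0\le k\le k_0$, consider $y\mapsto\alpha(2^{-k}\ln(1/y))$ on $I=[e^{-3},e^{-1/2}]$. By Definition 2.2 with $D=3$, this function extends to a complex neighbourhood of $I$ that does not depend on $k$. Its modulus there is $O(2^k)=O(1/\beta)$. By (B1), there is a polynomial $Q_k$ of degree $O(\log(1/\beta))$ with

$$|Q_k(e^{-2^kr})-\alpha(r)|\le\beta\qquad\text{whenever }2^kr\in[1/2,3].$$

Since $|Q_k|\le2$ on $I$, its absolute coefficient sum is at most some $H=\beta^{-O(1)}$. In particular, $|Q_k|\le H$ on $[0,1]$.

**Combining the scales.** Choose $d=O(\log(1/\beta))$ so that

$$\tau:=e^{-d/100}\le\frac{\beta}{(k_0+1)(H+1)}.$$

The polynomial $P(y)=\Pr[\mathrm{Bin}(d,y)\ge de^{-2}]$ is increasing on $[0,1]$ and has absolute coefficient sum at most $3^d$. By Hoeffding's inequality, $P(e^{-x})\ge1-\tau$ for $0\le x\le1$, and $P(e^{-x})\le\tau$ for $x\ge3$.

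Set $W(x)=P(e^{-x})-P(e^{-2x})$. Then $W\ge0$, and $W\le\tau$ outside $[1/2,3]$. The sum $\sum_{k=0}^{k_0}W(2^kr)$ telescopes. It lies in $[0,1]$ for all $r\ge0$, and it is at least $1-2\tau$ for $r\in[\beta,1]$. Define

$$\tilde\alpha(r)=\sum_{k=0}^{k_0}W(2^kr)\,Q_k(e^{-2^kr}).$$

Separating the indices with $2^kr\in[1/2,3]$ from the others gives

$$\Big|\tilde\alpha(r)-\alpha(r)\sum_kW(2^kr)\Big|\le\beta+(k_0+1)\tau(H+1)\le2\beta.$$

So $|\tilde\alpha-\alpha|\le4\beta$ on $[\beta,1]$, and $|\tilde\alpha-\alpha|\le2$ on $[0,\beta]$. This gives (1) with $4\beta$.

The $k$-th summand is a polynomial in $e^{-2^kr}$ of degree $O(\log(1/\beta))$, with absolute coefficient sum at most $2\cdot3^dH$. The size bounds follow. ∎

## B Proof of Theorem 3.2

**Privacy.** The entrywise $\ell_1$ norm of $\bar x\bar x^\top$ is at most $(n+2)(R^2+2)$. Replacing one record therefore changes the real and imaginary parts of all the $U_l$ by at most $2\sqrt2F(n+2)(R^2+2)/m$ in $\ell_1$. The Laplace mechanism gives $\epsilon$-DP.

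**Utility.** Let $V=\frac1m\sum_x\tilde\alpha(\|x-z\|)\bar x\bar x^\top$. We have $\mathbb E[\gamma_l\cos\langle\omega_l,v\rangle]=\tilde\alpha(\|v\|)$, so $\hat V$ is an average of $F$ independent matrices with mean $V$. The noise scale is $O_R(1/n)$, so each of them has expected squared Frobenius norm $O_R(\Lambda^2)$. Hence

$$\mathbb E\|\hat V-V\|_{\mathrm F}=O_R(\Lambda/\sqrt F).$$

The quantity $a_\phi^\top Va_\phi$ is the loss with weight $\tilde\alpha$. A record at distance $r$ from $z$ satisfies

$$\big|(\phi^\top(x-z)-f(x))^2-f(x)^2\big|\le(2R+2)r.$$

Also $\|a_\phi\|^2\le R^2+2$. By (1), up to an additive constant independent of $\phi$, the functions $\mathcal L(\phi,z)$ and $a_\phi^\top\hat Va_\phi$ differ on the unit ball by at most

$$(2R+2)\beta+(R^2+2)\|\hat V-V\|_{\mathrm F}.$$

The excess loss is at most twice this amount.

**Consequences.** Take $\epsilon=1$ and $n\le m^{1/4}$. For a uniformly analytic weight, Lemma 3.1 with $\beta=m^{-1/(4C+4)}$ gives error $O(\beta)$.

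For a Lipschitz weight, Jackson's theorem approximates $y\mapsto\alpha(\ln(1/y))$ on $[e^{-2R},1]$ to within $O(1/d)$ by a polynomial of degree $d$. By (B2), $\Lambda=e^{O(d)}$. Taking $d$ to be a small multiple of $\log m$ gives error $O(1/\log m)$.

**Implementation.** In both cases $\Lambda$ and the rates $\lambda_j$ are polynomial in $m$, so polynomially many digits suffice. Round each record's contribution to a fine grid before summing, and use discrete Laplace noise sampled to exponentially small total variation error. This gives $(1,m^{-2})$-DP with negligible extra error. Finally, any quadratic can be minimized over a ball to error $1/m$ in polynomial time [Ye92]. ∎

## C Proof of Lemma 4.1

**The instance.** Map each $y_i$ to the two points

$$x_i^\pm=\Big(\pm h,\ h,\ \zeta_i,\ 0,\ \frac{h\,y_i}{q\sqrt N}\Big).$$

Here $\zeta_i\ge0$ is chosen so that $\|x_i^\pm\|^2=u-h^2$. This is possible because the other coordinates contribute at most $3h^2$. Add $JM$ copies of each of the four anchor points $(\pm h,\pm h,0,0,\vec0)$.

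Map $w$ to the query

$$z=\Big(0,\ 0,\ 0,\ \zeta_w,\ -\frac{aq\sqrt N}{2h}\,w\Big),$$

with $\zeta_w\ge0$ chosen so that $\|z\|=h$. This is possible by (2).

All points have norm at most $R$, and $\|x_i^\pm-z\|^2=u+a\langle w,y_i\rangle$. Every anchor has weight $\alpha_0=\alpha(\sqrt3h)\ge\alpha(r_1)$.

**The loss.** Let $K\in[0,1]$ be the kernel sum in the statement, and put $v=h\phi_1$. The dataset splits into pairs that differ only in the sign of the first coordinate. The two points of a pair have equal weights and opposite labels, so the cross terms between $\phi_1$ and the other coordinates cancel. This leaves

$$\mathcal L(\phi,z)=\frac{K(v-1)^2+2J\alpha_0(v^2+1)}{2J+1}+Q(\phi_2,\dots,\phi_n),$$

where $Q$ is a positive semidefinite quadratic form.

The first term is minimized at $v^*=K/(K+2J\alpha_0)\le h/2$. Thus $(v^*/h,0,\dots,0)$ is feasible and optimal, and the excess loss of $\phi$ is at least $\frac23\alpha_0(v-v^*)^2$.

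**The estimate.** Let $\mathsf P$ publish the explainer's summary. Let $\mathsf E$ compute the explanation and output $2J\alpha_0v/(1-v)$, clipped to $[0,1]$. At $v=v^*$ this equals $K$. The map $v/(1-v)$ is $4$-Lipschitz on $[-1/2,1/2]$, so the expected error is at most

$$8J\alpha_0\sqrt{3\eta/(2\alpha_0)}\le9.8J\sqrt\eta.$$

The remaining slack covers rounding. Jensen's inequality gives the averaged version.

Changing one $y_i$ changes two points. So $\mathsf P$ is $(2,(1+e)m^{-2})$-DP, and $(1+e)m^{-2}\le M^{-2}$. Every coordinate takes one of $\mathrm{poly}(N,q)$ values, whose digits can be stored in the circuits. ∎

## D Proof of Theorem 4.2

Fix $p\in(0,1)$, and put $p_0=(1-\theta)^t$ and $\pi=p(1-p)$. We will show that

$$p_0\,p(1-p)\,|\Phi'(p)|\le\rho.\tag{4}$$

This suffices. Integrating (4) over $[M^{-2},1-M^{-2}]$ bounds the change in $\Phi$ there by $4\rho\ln M/p_0$. On each remaining end interval, coupling the records bounds the change by $M\cdot M^{-2}$.

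### D.1 Masks and Scores

Give each record an independent type and mask $b\in\{0,1\}^N$, as follows.

- With probability $\pi$, the record is *active*, and the bits of $b$ are independent with mean $1-\theta$.
- With probability $p-\pi p_0$, it is inactive and $b$ is all ones.
- With the remaining probability, which is $1-p-\pi(1-p_0)\ge0$, it is inactive and $b$ is all zeros.

For a set $S\subset[N]$ of size $s$, define the score

$$\psi_S=\mathbf 1[\text{active}]\prod_{j\in S}\frac{b_j-(1-\theta)}{\theta}.$$

The scores have mean zero and are orthogonal for distinct $S$. They satisfy

$$|\psi_S|\le\theta^{-s},\qquad\mathbb E\psi_S^2\le\theta^{-s},\qquad\mathbb E|\psi_S|\le2^s.$$

For a set $W\supset S$ of size $t$, let $B=\prod_{j\in W}b_j$. Then $\Pr[B=1]=p$ and $\mathbb E[\psi_SB]=\pi p_0$. Since $B$ is binary and $\mathbb E\psi_S=0$,

$$\mathbb E[\psi_S\mid B]=p_0(B-p).\tag{5}$$

We compare three experiments. In each, $S$ is uniform, $w$ is the indicator of a $t$-set $W\supset S$, and we examine

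$$Z=\mathsf E(\mathsf P(Y),w)\sum_{i=1}^M\psi_{i,S}.$$

Note that $|Z|\le M\theta^{-s}$.

### D.2 Experiment 1: A Random Code

Draw $G\in\mathbb Z_q^{N\times2\kappa}$ uniformly, and set

$$y_i=G\sigma_i+e_i+e_i'.$$

Here $\sigma_i$ is uniform and $e_i\sim\chi^N$. The vector $e_i'$ is zero where the mask of record $i$ is $1$, and independently uniform elsewhere.

Call a $t$-set $W\supset S$ *admissible* if the rows of $G$ indexed by $W$ sum to zero. Given $(G,S)$, draw $W$ uniformly among the admissible sets. If there are none, use a fixed $t$-set containing $S$. This step need not be efficient.

For a published string $o$, define

$$A_S(o)=\mathbb E[\mathsf E(o,w)\mid G,S]\in[0,1],\qquad H_i(o)=\mathbb E_S\big[\psi_{i,S}A_S(o)\big].$$

Then $\mathbb E_1Z=\sum_i\mathbb EH_i(\mathsf P(Y))$.

Let $Y^{(i)}$ be $Y$ with record $i$ replaced by zero. Condition on $G$ and on all records, types and masks. The function $|H_i|$ is then fixed and bounded by $\mathbb E_S|\psi_{i,S}|$. Applying differential privacy and averaging gives

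$$\mathbb E|H_i(\mathsf P(Y))|\le e^2\,\mathbb E|H_i(\mathsf P(Y^{(i)}))|+2^sM^{-2}.$$

The pair $(G,\mathsf P(Y^{(i)}))$ is independent of the type and mask of record $i$. By orthogonality of the scores,

$$\mathbb E\big[H_i(\mathsf P(Y^{(i)}))^2\big]\le\theta^{-s}\Big/\binom Ns\le\Big(\frac s{\theta N}\Big)^s.$$

Therefore

$$|\mathbb E_1Z|\le e^2M\Big(\frac s{\theta N}\Big)^{s/2}+\frac{2^s}M.\tag{6}$$

### D.3 Experiment 2: Planting the Check

Now draw $W\supset S$ uniformly first. Then draw $G$ uniformly subject to $W$ being admissible, and generate the records as before.

Fix $S$, and let $X$ count the admissible sets of a uniform $G$. Each set is admissible with probability $q^{-2\kappa}$. These events are pairwise independent, because each of two distinct $t$-sets contains a row outside the other. So $\mathrm{Var}\,X\le\mathbb EX$, and

$$\mathbb EX=\binom{N-s}{t-s}q^{-2\kappa}\ge(N/t)^{t/2}q^{-2\kappa}\ge q^{2\kappa}.$$

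In Experiment 2, $G$ has density $X/\mathbb EX$ with respect to the uniform law. Given $(G,S)$ with $X>0$, the two experiments agree. Thus

$$|\mathbb E_2Z-\mathbb E_1Z|\le M\theta^{-s}\,\mathbb E\Big|\frac X{\mathbb EX}-1\Big|\le M\theta^{-s}q^{-\kappa}.\tag{7}$$

### D.4 Experiment 3: Removing the Code

Draw $S$, $W$, the types and the masks as in Experiment 2. Draw $y_i$ from $\nu_1^w$ if $B_i=1$, and from $\nu_0$ otherwise.

Given $w$ and the bits $B_i$, the records are independent of the scores. Use (5), and then differentiate the product Bernoulli law of the $B_i$ with respect to $p$:

$$\mathbb E_3Z=p_0\,\mathbb E_3\Big[\mathsf E(\mathsf P(Y),w)\sum_i(B_i-p)\Big]=p_0\,p(1-p)\,\Phi'(p).\tag{8}$$

It remains to compare Experiments 2 and 3. Condition on $S$, $W$, the types, the masks and the rows $G_W$. This fixes the sum of scores in $Z$.

Any $t-1$ of the rows of $G_W$ are independent and uniform. So $G_W$ has rank $t-1$ except with probability at most $q^{t-2\kappa}\le q^{-\kappa}$. Assume that it does. Choose a basis of $\mathbb Z_q^{2\kappa}$, depending only on $G_W$, whose first $\kappa$ vectors lie in $\ker G_W$. In this basis,

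$$G_W=[\,0\mid G_W''\,],\qquad G_{\overline W}=[\,G'\mid G''\,],\qquad\sigma_i=(\sigma_i',\sigma_i''),$$

where $G'$ and $G''$ are independent and uniform.

The variables $\sigma_i'$ and $e_{i,\overline W}$ enter the experiment only through $G'\sigma_i'+e_{i,\overline W}$. Replace these $M$ vectors by uniform vectors, one at a time.

Each replacement changes the expected output of $\mathsf E$ by at most $1/T$. Indeed, a distinguisher can take $G'$ and one such vector from an LWE challenge, generate everything else, and accept with probability $\mathsf E(\mathsf P(Y),w)$. After fixing its random choices by averaging, it is a circuit of size at most $(T_0+MNq)^{c_0}$.

After all replacements, $y_{i,\overline W}$ is uniform and independent of $y_{i,W}$. Moreover, $G_W\sigma_i$ is uniform on the subspace of vectors with coordinate sum zero. So $y_{i,W}$ is uniform given its coordinate sum. That sum equals $\sum_{j\in W}e_{i,j}$ if $B_i=1$, and it is uniform if $B_i=0$. This is exactly Experiment 3. Hence

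$$|\mathbb E_3Z-\mathbb E_2Z|\le M\theta^{-s}\big(q^{-\kappa}+M/T\big).\tag{9}$$

Combining (6)–(9) proves (4). ∎

## E Proof of Theorem 5.1

We use Whitney's theorem with Sendov's constant [Sen87]. For every continuous $g$ on a compact interval $I$ and every $t\ge1$,

$$E_{t-1}(g;I)\le6\sup\big\{|\Delta_a^tg(u)|:[u,u+ta]\subset I\big\}.$$

Fix $D$, and let the integer $C\ge1$ witness publishability for $R=2D$. For $r\in(0,D]$, put

$$h=r\cdot\min\Big\{\frac14,\frac{r_1}{2D},\frac1{2D}\Big\},\qquad J=\Big\lceil\frac1{h\,\alpha(r_1)}\Big\rceil=O(1/r).$$

All implied constants, and all thresholds for "large $t$", are independent of $r$.

**Parameters.** Let $t$ be large, with $2^t\ge J$. For an integer $\ell$ fixed below, set

$$A=12C,\quad M=2^{At},\quad\kappa=\ell t,\quad L=2^{8\ell},\quad N=L\kappa,\quad s=\lfloor t/2\rfloor,\quad\theta=\tfrac12,\quad q=2.$$

Then $N\ge tq^{8\kappa/t}$. Also $m=(4J+2)M\le6\cdot2^{(A+1)t}$, and for large $t$ we have $N+4\le2^t\le m^{1/C}$.

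Apply Lemma 4.1 to the explainer of size $m^C$. The resulting circuits meet the size condition of Theorem 4.2 with $T=2^{A't}$, for some $A'\ge2A+7$ depending only on $C$.

Now fix $\ell\ge A+7$ so large that

$$c(L)\,\ell=\tfrac18\,c(L)\log_2L\ge A'.$$

Exponential LPN then provides the required $T$-hardness.

**Finite differences.** Let $I$ be the interval centred at $r^2$ of length $h^2/\sqrt{L\ell}$. It lies in $[4h^2,R^2]$. If $[u,u+ta]\subset I$, then $a\sqrt{Nt}\le h^2$, which is condition (2).

We have $(s/(\theta N))^{s/2}\le L^{-s/2}\le2^{-\ell t}$. It follows that each term of $\rho$ is $O(2^{-6t})$, and Theorem 4.2 gives

$$|\Phi(1)-\Phi(0)|=O(t\,2^{-5t}).$$

The error in Lemma 4.1 is at most $10Jm^{-1/(2C)}\le10\cdot2^{-5t}$. By (3), $|\Delta_a^tg(u)|=O(t\,2^{-3t})$. So there is a $t_1$, independent of $r$, such that

$$|\Delta_a^tg(u)|\le2^{-t}\qquad\text{whenever }[u,u+ta]\subset I\text{ and }t\ge t_1+\log_2J.\tag{10}$$

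**Continuity.** The monotone function $g$ has one-sided limits. In (10), take $u=r^2-a/2$ and let $a\to0$. This bounds the jump of $g$ at $r^2$ by $2^{-t}$ for all large $t$, so there is no jump. Since $r$ and $D$ are arbitrary, $g$ is continuous on $(0,\infty)$.

**Analyticity.** Use Whitney's theorem and (10) for large degrees, and the bound $E_d\le1$ for small ones. This gives

$$E_d(g;I)\le H\,2^{-d}\quad\text{for all }d\ge0,\qquad\text{with }H=O(J)=O(1/r).$$

Let $p_d$ be a best approximation of degree $d$. On $I$ we have $|p_d-p_{d-1}|\le3H2^{-d}$. By (B2), this difference is at most $3H(3/4)^d$ on $\mathcal B_{3/2}(I)$. So $p_d$ converges uniformly there to a holomorphic extension of $g$ with modulus $O(1/r)$.

This ellipse contains the disc about $r^2$ of radius $|I|/5$, which is a fixed multiple of $r^2$. Therefore $\alpha(\zeta)=g(\zeta^2)$ satisfies Definition 2.2 for a sufficiently small $c$. ∎

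## F Proofs of Theorems 5.2 and 5.3

### F.1 Common Setup

We first show that shifts of a non-smooth weight can be combined into a rapid oscillation.

**Lemma F.1.** *Suppose $g$ is not infinitely differentiable on $(0,\infty)$. There are a compact interval $I\subset(0,\infty)$, a constant $k_0$ and an unbounded set $\Xi$ of positive numbers with the following property. For each $\xi\in\Xi$, some complex measure $\omega_\xi$ on $I$, of total variation at most $\xi^{k_0}$, satisfies*

$$\Big|\int g(u+v)\,\omega_\xi(du)-e^{i\xi v}\Big|\le\xi^{-1/5}\qquad\text{for all }0\le v\le\xi^{-1/2}.$$

*Proof.* Choose $I$ so that $g$ is not smooth on its interior. Call a real smooth function with compact support in that interior a test function.

Let $k^*$ be the supremum of the $k\ge0$ such that $\widehat{\varphi g}(\xi)=O(\xi^{-k})$ for every test function $\varphi$. Then $k^*$ is finite. Otherwise $g$ would agree with a smooth function almost everywhere on the interior, and hence everywhere there by monotonicity.

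Choose a test function $\varphi$ such that $|\widehat{\varphi g}(\xi)|\ge\xi^{-k^*-1/8}$ on an unbounded set $\Xi$. Put

$$F(v,\xi)=\int g(u)\,\varphi(u-v)\,e^{-i\xi u}\,du.$$

Taylor's theorem, to a fixed order $j_0>2k^*+2$, gives

$$F(v,\xi)-F(0,\xi)=\sum_{1\le j<j_0}\frac{(-v)^j}{j!}\,\widehat{\varphi^{(j)}g}(\xi)+O(v^{j_0}).$$

Each $\varphi^{(j)}$ is a test function, so each transform on the right is $O(\xi^{-k^*+1/8})$. For $v\le\xi^{-1/2}$, the right side is therefore $O(\xi^{-k^*-3/8})$. Hence $F(v,\xi)/F(0,\xi)=1+O(\xi^{-1/4})$ on $\Xi$.

Take $\omega_\xi(du)=\varphi(u)e^{-i\xi u}\,du/F(0,\xi)$. The integral in the statement equals $e^{i\xi v}F(v,\xi)/F(0,\xi)$. Set $k_0=k^*+1$ and discard the small elements of $\Xi$. ∎

Fix $h$ and $R$ as in Lemma 4.1 with $I\subset[4h^2,R^2]$. Then $J$ is a constant. For large $\xi\in\Xi$, let $\kappa=\lfloor\xi^{1/k_1}\rfloor$, where $k_1$ is a sufficiently large absolute constant. Choose a prime $q\in[\kappa^3,2\kappa^3]$, let $\chi$ be the rounded Gaussian of standard deviation $\kappa$, and set

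$$t=\kappa,\qquad N=\kappa q^8,\qquad\theta=1/\kappa,\qquad M=\kappa^s,$$

where $1\le s\le\kappa/2$ is specified later.

We have $(1-\theta)^t\ge1/4$ and $s/(\theta N)\le\kappa^{-23}$. If $T\ge\kappa^{4s}$, then $\rho=O((2/\kappa)^s)$. So whenever Theorem 4.2 applies with such a $T$ and $\kappa$ is large,

$$|\Phi(1)-\Phi(0)|\le M^{-1/2}.\tag{11}$$

### F.2 Proof of Theorem 5.2

Let $a=2\pi/(q\xi)$. Since $k_1$ is large, condition (2) holds and $a\langle w,y\rangle\le\xi^{-1/2}$. Define

$$\Gamma(u)=\mathbb E_{\nu_1^w}\,g(u+a\langle w,y\rangle)-\mathbb E_{\nu_0}\,g(u+a\langle w,y\rangle).$$

The mean of $e^{2\pi i\langle w,y\rangle/q}$ is $0$ under $\nu_0$. It is $1-o(1)$ under $\nu_1^w$, because the summed noise has standard deviation $O(\kappa^{3/2})=o(q)$. By Lemma F.1, $\int\Gamma\,d\omega_\xi=1-o(1)$. So $|\Gamma(u)|\ge\xi^{-k_0}/2$ for some $u\in I$. Apply Lemma 4.1 with this $u$.

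Let $c$ be the exponent in subexponential LWE. Take $s=\lceil\kappa^{c/3}\rceil$ and $T=2^{\kappa^c}$. Then $m^{\log m}=2^{o(\kappa^c)}$, so (11) applies and yields

$$20J\sqrt\eta\ge\xi^{-k_0}/2-M^{-1/2}.$$

Thus $\eta\ge\kappa^{-O(1)}$ and $n=\kappa^{O(1)}$. Since $\log m\ge\kappa^{c/3}$, the theorem follows. ∎

### F.3 Proof of Theorem 5.3

We use the inner-product encryption scheme of [AFV11], with security parameter $N$ and vectors of length $N+1$. Its modulus is a polynomially bounded odd prime $Q>N$. Setup produces a public key and a master key. The master key issues a secret key for any vector $\bar y$. The public key encrypts a bit $\mu$ under any vector $\bar w$. Under LWE, the scheme has the following properties.

- **Linear decryption.** A ciphertext is a vector $\mathbf c\in\mathbb Z_Q^{N'}$, where $N'=\mathrm{poly}(N)$, and a secret key determines a vector $\mathbf k\in\mathbb Z_Q^{N'}$. If $\langle\bar y,\bar w\rangle\equiv0\pmod Q$, then with overwhelming probability $\langle\mathbf k,\mathbf c\rangle$ is within $Q/4$ of a multiple of $Q$ exactly when $\mu=0$.
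- **Selective security.** Fix $\bar w$ before setup. A polynomial-size adversary with the public key, and with polynomially many keys for vectors not orthogonal to $\bar w$, has negligible advantage in guessing $\mu$.

When decryption is correct, $(-1)^\mu\cos(2\pi\langle\mathbf k,\mathbf c\rangle/Q)\ge\sin(\pi/(2Q))\ge1/Q$.

**The instance.** Under $\nu_0$, the integer $\langle w,y\rangle$ lies in $[0,\kappa q)$ and is uniform modulo $q$. So there is an integer $\tau\in[0,\kappa q)$ with

$$\tau\equiv\lfloor q/2\rfloor\pmod q,\qquad\Pr\nolimits_{\nu_0}[\langle w,y\rangle=\tau]\ge\frac1{\kappa q}.$$

By symmetry, $\tau$ can be chosen independently of $w$. Under $\nu_1^w$, the same event has negligible probability, by the Gaussian tail bound.

Set $\bar y=(y,1)$ and $\bar w=(w,-\tau)$. Since $Q>\kappa q$, these vectors are orthogonal modulo $Q$ exactly when $\langle w,y\rangle=\tau$.

Run the setup, and let $\mathbf k_1,\dots,\mathbf k_M$ be keys for independent $y_i\sim\nu_0$. A query is an encryption $\mathbf c$ of a uniform bit $\mu$ under $\bar w$, for a uniform $w$ of weight $t$. Convert the keys and the ciphertext to points using Lemma 4.1, with modulus $Q$, length $N'$ and $a=2\pi/(Q\xi)$. The query sampler $\mathcal Z$ needs only the public key.

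Since $k_1$ is large, condition (2) holds, $a\langle\mathbf k,\mathbf c\rangle\le\xi^{-1/2}$, and $\xi^{1/5}\ge4\kappa qQ$.

It remains to choose $u$. Put

$$\Gamma(u)=\mathbb E\big[(-1)^\mu\,g(u+a\langle\mathbf k_1,\mathbf c\rangle)\big].$$

Use correctness when $\langle w,y_1\rangle=\tau$, and security otherwise. This gives

$$\mathbb E\big[(-1)^\mu\cos(2\pi\langle\mathbf k_1,\mathbf c\rangle/Q)\big]\ge\frac1{\kappa qQ}-\mathrm{negl}(\kappa).$$

By Lemma F.1, $|\int\Gamma\,d\omega_\xi|\ge1/(2\kappa qQ)$. So we may fix $u\in I$ with $|\Gamma(u)|\ge\xi^{-k_0-1}$.

**The lower bound.** Let $s$ be a large constant, so that $m$ is polynomial in $\kappa$. Consider a private explainer of size $m^C$ with average error $\eta$ on this instance. Let $\hat K\in[0,1]$ be the kernel sum estimate from Lemma 4.1. For each fixed outcome of the setup, define two circuits.

- $\mathsf P(Y)$ generates a key for each $y_i$ and publishes the explainer's summary. It is $(2,M^{-2})$-DP.
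- $\mathsf E(o,w)$ encrypts a uniform bit $\mu$ under $\bar w$, computes $\hat K$ for that ciphertext, and outputs $\frac12+\frac12(-1)^\mu\hat K$.

Both have polynomial size, so (11) holds for every setup. Let $\bar\Phi$ be the average of $\Phi$ over setups.

At $p=0$ the experiment is exactly our instance. Hence

$$|2\bar\Phi(0)-1|\ge|\Gamma(u)|-10J\sqrt\eta.$$

At $p=1$, except with negligible probability, no $\bar y_i$ is orthogonal to $\bar w$. The pair $(w,Y)$ is independent of the setup, and $\hat K$ is computed from the public key, the $M$ secret keys and the ciphertext. By selective security, $|2\bar\Phi(1)-1|$ is negligible. Together with (11), this gives

$$10J\sqrt\eta\ge\xi^{-k_0-1}-2M^{-1/2}-\mathrm{negl}(\kappa).$$

For large $s$ we obtain $\eta\ge\kappa^{-O(1)}$ and $n=N'+4=\kappa^{O(1)}$, with exponents independent of $s$. Since $m\ge\kappa^s$, choosing $s$ large in terms of $C$ gives $n\le m^{1/C}$ and $\eta>m^{-1/C}$. ∎
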